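# On the Spectral Convergence of Locally Linear Embedding over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally linear embedding (LLE) on $n$ random samples from a compact $d$-dimensional manifold. LLE outputs eigenvectors, but the existing limit theorems only describe how its weight matrix acts on a fixed smooth function. We prove that on a closed manifold the low eigenvalues and eigenvectors of LLE converge to those of an explicit fourth-order operator. With the regularization proposed by Wu and Wu, the error is $O(\sqrt{\log n/k}+(k/n)^{1/d})$, where $k$ is the neighborhood size. Convergence thus holds throughout $\log n\ll k\ll n$. With radius neighborhoods, the weight matrix recovers the Laplace–Beltrami spectrum for every smooth positive sampling density. On manifolds with boundary, a clipped weight matrix recovers the Dirichlet spectrum, while for $d\ge2$ the rescaled spectral gap of unclipped LLE vanishes.

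## 1 Introduction

Locally linear embedding (Roweis and Saul, 2000) is one of the founding algorithms of manifold learning. Given points $X_1,\dots,X_n\in\mathbb R^D$ with neighborhoods $N_i$, it computes the weights

$$
(w_{ij})_{j\in N_i}=\arg\min\Big\{\Big|\sum_{j\in N_i}w_j(X_j-X_i)\Big|^2+c_i\sum_{j\in N_i}w_j^2\ :\ \sum_{j\in N_i}w_j=1\Big\},\tag{1}
$$

where $c_i>0$ is a regularization parameter. All other entries of $W=(w_{ij})$ are zero. The embedding consists of the lowest nonconstant eigenvectors of $(I-W)^\top(I-W)$. To our knowledge, whether these eigenvectors converge as $n\to\infty$ has remained open.

We answer this question for closed manifolds. Suppose the samples have density $\rho$, the neighborhoods are balls of radius $h$ containing on the order of $k$ points, and $c_i=nh^{d+3}$. If $\log n\ll k\ll n$, then almost surely, for each fixed $m$,

$$
\begin{aligned}
\lambda_m\big(h^{-2}(I-W)\big)&=\frac{\lambda_m(-\Delta)}{2(d+2)}+O\Big(\sqrt{\tfrac{\log n}{k}}+h\Big),\\
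\lambda_m\big(h^{-4}(I-W)^\top(I-W)\big)&=\frac{\lambda_m\big(\rho^{-1}\Delta(\rho\,\Delta\,\cdot)\big)}{4(d+2)^2}+O\Big(\sqrt{\tfrac{\log n}{k}}+h\Big).
\end{aligned}
$$

Here $\Delta$ is the Laplace–Beltrami operator and eigenvalues are ordered by modulus. The eigenvectors converge at the same rate. Our theorems also cover $k$-nearest neighbors and the usual trace-proportional regularization.

These results extend the existing theory in three ways:

1. They give convergence of the eigenvalues and eigenvectors, with rates, and they exclude spurious low eigenvalues.
2. They need only $nh^d\gg\log n$, which is the connectivity scale. The earlier pointwise theory assumes $nh^{d+2}\gg\log n$.
3. They show that clipping near a boundary produces the Dirichlet spectrum, and that the theorem for the embedding fails without clipping.

The difficulty is that $W$ is not reversible in general, so no Dirichlet form describes its spectrum. Moreover, the embedding involves $W^\top$, and the available error bound for the column sums of $W$ can be far larger than the signal $h^2$. We handle both issues with a discrete Hessian estimate (Proposition 1). On a closed manifold, it says that if $u$ and $h^{-2}(I-W)u$ are bounded in $\ell^p$, then $u$ is within $O(h^2)$ of a function whose Hessian is bounded in $L^p$.

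### Related Works

Belkin and Niyogi (2003) argued heuristically that the LLE matrix approximates a squared Laplacian. Ting and Jordan (2018) derived limiting operators and boundary conditions for LLE variants at the population level, without treating random samples.

The closest work is that of Wu and Wu (2018). They computed the pointwise limit of $h^{-2}(I-W)f$ for smooth $f$, described its dependence on the regularization, and found that $c_i=nh^{d+3}$ yields the Laplace–Beltrami operator. Lemma 2 below is a version of their expansion with a smaller sampling error for this regularization. Wu and Wu (2023) showed that the pointwise limit changes type near a boundary, and proposed clipping as a possible way to recover the Dirichlet Laplacian.

Spectral convergence is well understood for reversible graph Laplacians. See von Luxburg et al. (2008), Burago et al. (2014), García Trillos et al. (2020), Calder and García Trillos (2022), and recently Divol (2026) and Bae and Polonik (2026). We borrow two tools from this literature: kernel interpolation of vectors with small graph energy, and the compact convergence argument, which goes back to Anselone (1971). Our approximate inverse combines smoothing steps with a coarse correction, as in two-grid methods (Hackbusch, 1985). Hölder estimates for positive difference operators on general meshes are due to Kuo and Trudinger (1996). Our treatment of $W^\top$ uses a second-order estimate instead.

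## 2 Preliminaries and Conventions

We collect the notation and assumptions here.

- **(A0, Sampling Assumption)** $\mathcal M\subset\mathbb R^D$ is a compact connected smooth submanifold of dimension $d$, with smooth or empty boundary. We call it *closed* in the latter case. The $X_i$ are i.i.d. from $\mu=\rho\,\mathrm{vol}$, where $\rho$ is smooth and positive on $\mathcal M$. The empirical measure is $\mu_n$. Balls $B(x,r)$ and distances are Euclidean.

- **(Neighborhoods)** Let $h=(k/(n\omega_d))^{1/d}$, where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. Under the *radius rule*, $N_i=\{j\ne i:|X_j-X_i|\le h\}$ and we set $s=1$. Under the *nearest-neighbor rule*, $N_i$ indexes the $k$ nearest other samples and we set $s=\rho^{-1/d}$. Write $k_i=|N_i|$ and $\bar k(x)=k\rho(x)s(x)^d$.

- **(Regularization)** Let $\theta=\theta_n>0$. Under the *trace rule* (Saul and Roweis, 2003), $c_i=\theta\sum_{j\in N_i}|X_j-X_i|^2$ and we set $\kappa=d$. Under the *constant rule*, $c_i=\theta kh^2$ and we set $\kappa=(d+2)/(\rho s^{d+2})$. The choice $c_i=nh^{d+3}$ is the constant rule with $\theta=h/\omega_d$.

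- **(A1, Scaling Assumption)** Let $\eta=\sqrt{\log n/k}$. For some $\theta_\infty\in[0,\infty)$,
$$
\varepsilon:=\eta\Big(1+\frac\theta h\Big)+h+\frac{h^2}{\theta}+|\theta-\theta_\infty|\longrightarrow0 .
$$
If $\theta\asymp h$, then $\varepsilon\asymp\eta+h$.

- **(Limit Operator)** Define
$$
\mathcal Lf=-a\,\Delta f-\langle b,\nabla f\rangle,\qquad a=\frac{s^2}{2(d+2)},\qquad b=2a\,\frac{\theta_\infty\kappa}{1+\theta_\infty\kappa}\,\nabla\log\rho ,
$$
with the Dirichlet condition if $\partial\mathcal M\neq\emptyset$. Since $\kappa$ is a function of $\rho$, we have $b=a\nabla V$ for a smooth $V$. Hence $\mathcal L$ is self-adjoint for the weight $e^V/a$, and its eigenvalues are nonnegative and semisimple. By elliptic regularity (Gilbarg and Trudinger, 2001, Chapter 9), for $1<p<\infty$ and $l\ge0$,
$$
\|(\mathcal L+1)^{-1}G\|_{W^{2+l,p}}\le C\|G\|_{W^{l,p}}.\tag{2}
$$

- **(Clipping)** If $\mathcal M$ is closed, let $\mathcal I=\{1,\dots,n\}$. Otherwise fix $A>2\max s$, and let $\mathcal I$ be any set, possibly data-dependent, with
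$$
\{i:\operatorname{dist}(X_i,\partial\mathcal M)\ge Ah\}\subset\mathcal I\subset\{i:\operatorname{dist}(X_i,\partial\mathcal M)\ge2h\max s\}.
$$
Let $P=(w_{ij})_{i,j\in\mathcal I}$, and define
$$
L=h^{-2}(I-P),\qquad \widehat L=h^{-2}(I-W).
$$
These matrices coincide when $\mathcal M$ is closed.

- Vectors indexed by $\mathcal I$ are extended by zero. A function inside a vector expression stands for its sample values. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_p^p=n^{-1}\sum_i|u_i|^p$. The inner product of $L^2(\mu)$ is $\langle\cdot,\cdot\rangle_\mu$.

- For a tensor field $T$, let $T^*(x)$ be the supremum of $|T|$ over $\mathcal M\cap B(x,2h\max s)$. For a smooth function $F$, let
$$
[F]_p=\sum_{l=0}^{2d}h^l\|F\|_{W^{2+l,p}} .
$$

- *Note.* All statements assume (A0) and (A1), and hold almost surely for all large $n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$.

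Randomness enters through the following standard lemma, which is proved in the Appendix.

**Lemma 1.** *The following bounds hold uniformly over $x\in\mathcal M$, radii $r\asymp h$, smooth functions $G$ and smooth tensor fields $T$.*

*(i) $|\mu_n(B(x,r))-\mu(B(x,r))|\lesssim\eta h^d$. In particular, $B(x,r)$ contains $\asymp k$ samples.*

*(ii) If $B(x,3r/2)$ does not meet $\partial\mathcal M$, then*
$$
\Big|\int_{B(x,r)}G\,d(\mu_n-\mu)\Big|\lesssim\eta\sum_{l=0}^dh^l\int_{\mathcal M\cap B(x,3r/2)}|\nabla^lG| .
$$
*If $\mathcal M$ is closed, the same holds with both integrals taken over $\mathcal M$.*

*(iii) For $1\le p<\infty$, $\ \|T^*\|_p+\|T^*\|_{L^p}\lesssim\sum_{l=0}^dh^l\|\nabla^lT\|_{L^p}$.*

## 3 Spectral Convergence of LLE

We first expand the weights (Lemma 2). We then show that iterating $P$ smooths an arbitrary vector (Lemma 3). Together, these facts give the Hessian estimate, from which both convergence theorems follow.

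**Lemma 2.** *Let $i\in\mathcal I$, $x=X_i$ and $y_j=\mathrm{Exp}_x^{-1}(X_j)$. Then $N_i$ indexes the other samples in a ball $B(x,r_i)$ with $r_i=hs(x)(1+O(\eta+h))$. For $j\in N_i$,*
$$
w_{ij}=\frac{1+O(\varepsilon)}{\bar k(x)}>0.\tag{3}
$$
*Moreover,*
$$
\sum_jw_{ij}y_j=h^2b(x)+O(\varepsilon h^2),\qquad\sum_jw_{ij}\,y_j\otimes y_j=2h^2a(x)I+O(\varepsilon h^2).\tag{4}
$$
*Consequently, every smooth $F$ satisfies*
$$
|(\widehat LF)_i-\mathcal LF(x)|\lesssim\varepsilon\big(|\nabla F(x)|+|\nabla^2F(x)|\big)+h\,(\nabla^3F)^*(x).\tag{5}
$$

*Proof.* For $r\le 2h\max s$, we have $\mu(B(x,r))=\rho(x)\omega_dr^d(1+O(h))$. Ties between distances of order $h$ have probability zero. So Lemma 1(i) gives the claim on $r_i$, and also $k_i=\bar k(x)(1+O(\eta+h))$.

Let $z_j=X_j-x$. Let $\bar z$ and $S$ be the mean and covariance matrix of $(z_j)_{j\in N_i}$, and put $\gamma=c_i/k_i$. Solving the quadratic program (1) gives
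$$
w_{ij}=\frac{1-\langle z_j-\bar z,\xi\rangle}{k_i},\qquad \xi=(S+\gamma I)^{-1}\bar z,\qquad\sum_jw_{ij}z_j=\gamma\xi.\tag{6}
$$

We mark tangential and normal blocks at $x$ by $\parallel$ and $\perp$. We have $z_{j\parallel}=y_j+O(h^3)$ and $z_{j\perp}=O(h^2)$. Hence $\bar z_\perp=O(h^2)$ and $S_{\parallel\perp}=O(h^3)$.

In normal coordinates, $\mathcal M\cap B(x,r_i)$ lies between the balls of radii $r_i$ and $r_i+O(h^3)$. There $\mu$ has density $\rho(x)+\langle\nabla\rho(x),y\rangle+O(h^2)$. With $\sigma=2a(x)h^2$, Lemma 1(ii) therefore gives
$$
\bar z_\parallel=\sigma\nabla\log\rho(x)+O(h\eta+h^3),\quad S_{\parallel\parallel}=\sigma(I+O(\eta+h)),\quad\gamma=\theta\kappa\sigma(1+O(\eta+h)).\tag{7}
$$

The two block rows of $(S+\gamma I)\xi=\bar z$ imply
$$
|\xi_\parallel|\lesssim h^{-2}|\bar z_\parallel|+h|\xi_\perp|,\qquad|\xi_\perp|\lesssim\theta^{-1}(1+h|\xi_\parallel|).
$$
Since $h^2/\theta\to0$ and $|\bar z_\parallel|\lesssim h$, substitution yields
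$$
h|\xi_\parallel|\lesssim|\bar z_\parallel|/h+h^2/\theta,\qquad|\xi_\perp|\lesssim1/\theta.\tag{8}
$$
By (7), $|\langle z_j-\bar z,\xi\rangle|\lesssim h|\xi_\parallel|+h^2|\xi_\perp|\lesssim\varepsilon$. This proves (3). Together with (7), it also proves the second identity in (4).

For the first identity, we compute
$$
\begin{aligned}
\gamma\xi_\parallel&=\gamma(S_{\parallel\parallel}+\gamma I)^{-1}(\bar z_\parallel-S_{\parallel\perp}\xi_\perp)\\
&=\frac{\theta\kappa}{1+\theta\kappa}\,(I+O(\eta+h))\big(\sigma\nabla\log\rho(x)+O(h\eta+h^3+h^3/\theta)\big)\\
&=h^2b(x)+O(\varepsilon h^2).
\end{aligned}
$$
By (6), the left side is $\sum_jw_{ij}y_j+O(h^3)$. Finally, (5) follows from (4) and Taylor's theorem along the geodesics from $x$ to $X_j$. ∎

By Lemma 2, $P$ has nonnegative entries and row sums at most one. The next lemma splits any vector into a part that $L$ can invert at small cost and a part that varies slowly at scale $h$.

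**Lemma 3.** *Fix $2\le p<\infty$, and let $q\le1/\varepsilon$ be a positive integer. There is a linear map sending $v\in\mathbb R^{\mathcal I}$ to a pair $e\in\mathbb R^{\mathcal I}$, $G\in C^\infty(\mathcal M)$ such that*
$$
\|e\|_p\lesssim qh^2\|v\|_p,\qquad\|G\|_{L^p}\lesssim\|v\|_p,
$$
$$
\|Le+G-v\|_p+\sum_{l=1}^{2d}h^l\|\nabla^lG\|_{L^p}\lesssim q^{-1/p}\|v\|_p .
$$
*The constants do not depend on $q$.*

*Proof.* Let $\alpha=\frac14\min s$, and define the seminorm
$$
\mathcal D_p(u)=\Big(\frac1{nk}\sum_{j,m:\,|X_j-X_m|\le\alpha h}|u_j-u_m|^p\Big)^{1/p}.
$$

*Step 1: an energy inequality.* For $i\in\mathcal I$, let $\tilde w_{ij}=w_{ij}$. For $i\notin\mathcal I$, let $\tilde w_{ij}=1/\bar k(X_j)$ if $|X_i-X_j|\le2\alpha h$, and let $\tilde w_{ij}=0$ otherwise.

Fix $j\in\mathcal I$. By Lemma 2, each nonzero $\tilde w_{ij}$ equals $(1+O(\varepsilon))/\bar k(X_j)$ and has $|X_i-X_j|\le(1+C\varepsilon)hs(X_j)$. Lemma 1(i) then gives $\sum_i\tilde w_{ij}\le1+C\varepsilon$. If $\mathcal M$ is closed, every other sample within $(1-C\varepsilon)hs(X_j)$ of $X_j$ has $j$ as a neighbor. In that case,
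$$
\sum_iw_{ij}=1+O(\varepsilon).\tag{9}
$$

Let $u$ be supported on $\mathcal I$. The rows of $\tilde w$ indexed by $\mathcal I$ sum to one, and $(Pu)_i=0$ for the other rows. Hence
$$
\frac1n\sum_{i,j}\tilde w_{ij}\big(u_j-(Pu)_i\big)^2=\frac1n\sum_ju_j^2\sum_i\tilde w_{ij}-\|Pu\|_2^2\le(1+C\varepsilon)\|u\|_2^2-\|Pu\|_2^2 .
$$
Suppose $|X_j-X_m|\le\alpha h$. Each of the $\asymp k$ indices $i\neq j,m$ with $|X_i-X_j|\le\alpha h$ has $\tilde w_{ij},\tilde w_{im}\gtrsim1/k$. Average the inequality
$$
(u_j-u_m)^2\le2(u_j-(Pu)_i)^2+2(u_m-(Pu)_i)^2
$$
over these $i$, and sum over the pairs $(j,m)$. Each term on the right occurs $O(k)$ times. We obtain, for a constant $c>0$,
$$
\|Pu\|_2^2+c\,\mathcal D_2(u)^2\le(1+C\varepsilon)\|u\|_2^2.\tag{10}
$$

*Step 2: averaging the iterates.* Since $q\varepsilon\le1$, (10) gives $\|P^tv\|_2\lesssim\|v\|_2$ for $t\le q$. Summing (10) along the iterates gives
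$$
\sum_{t<q}\mathcal D_2(P^tv)^2\lesssim\|v\|_2^2.
$$
Put $u=q^{-1}\sum_{t=0}^{q-1}P^tv$. Then $\mathcal D_2(u)\lesssim q^{-1/2}\|v\|_2$. We also have $\|P^tv\|_\infty\le\|v\|_\infty$ and $|u_j-u_m|\le2\|v\|_\infty$. The Riesz–Thorin theorem therefore yields
$$
\|P^tv\|_p\lesssim\|v\|_p\quad(t\le q),\qquad\mathcal D_p(u)\lesssim q^{-1/p}\|v\|_p .
$$
Define
$$
e=h^2\sum_{t=0}^{q-1}\Big(1-\frac{t+1}{q}\Big)P^tv.
$$
Then $Le=v-u$ and $\|e\|_p\lesssim qh^2\|v\|_p$.

*Step 3: interpolation.* Take a fixed smooth radial bump, rescale it to be supported in $B(X_j,\alpha h/2)$, and divide by the sum of these bumps over $j$. By Lemma 1(i), this gives a partition of unity $(\phi_j)$ on $\mathcal M$ with $|\nabla^l\phi_j|\lesssim h^{-l}/k$.

Set $G=\sum_ju_j\phi_j$. Jensen's inequality gives $\|G\|_{L^p}\lesssim\|u\|_p$ and $\|G-u\|_p\lesssim\mathcal D_p(u)$. For $l\ge1$ and any $m$, we have $\nabla^lG=\sum_j(u_j-u_m)\nabla^l\phi_j$. Averaging over the samples $X_m$ near $x$ gives
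$$
|h^l\nabla^lG(x)|^p\lesssim\frac1{k^2}\sum_{X_j,X_m\in B(x,\alpha h/2)}|u_j-u_m|^p .
$$
We integrate in $x$ and use $h^d\asymp k/n$ to get $h^l\|\nabla^lG\|_{L^p}\lesssim\mathcal D_p(u)$. Since $Le+G-v=G-u$, the lemma follows. ∎

Next we account for the clipped columns. The matrix
$$
K_n:=(L+1)^{-1}=h^2\sum_{t\ge0}(1+h^2)^{-t-1}P^t
$$
has nonnegative entries, and its $\ell^\infty$ operator norm is at most one. For a smooth $F$ vanishing on $\partial\mathcal M$, define $EF\in\mathbb R^{\mathcal I}$ by
$$
(L+1)EF=\widehat LF+F\quad\text{on }\mathcal I.\tag{11}
$$
If $\mathcal M$ is closed, then $EF=F$. In general, for $i\in\mathcal I$,
$$
\big((L+1)(F|_{\mathcal I}-EF)\big)_i=h^{-2}\sum_{j\notin\mathcal I}w_{ij}F(X_j),\qquad\big((L+1)\mathbf 1\big)_i\ge h^{-2}\sum_{j\notin\mathcal I}w_{ij}.
$$
Nonnegativity of $K_n$ thus implies
$$
\|EF-F|_{\mathcal I}\|_\infty\le\max_{j\notin\mathcal I}|F(X_j)|\lesssim h\|F\|_{C^1}.\tag{12}
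$$

We can now prove the Hessian estimate. Because $L$ is square, it is enough to construct an approximate right inverse of $L+1$.

**Proposition 1.** *Fix $2\le p<\infty$. Every $u\in\mathbb R^{\mathcal I}$ can be written as $u=EF+e$, where $F$ is smooth and vanishes on $\partial\mathcal M$, and*
$$
[F]_p+h^{-2}\|e\|_p\lesssim\|(L+1)u\|_p .
$$

*Proof.* Given $v\in\mathbb R^{\mathcal I}$, take $e$ and $G$ from Lemma 3. Let $F=(\mathcal L+1)^{-1}G$ and $Bv=EF+e$. By (2),
$$
\|F\|_{W^{2,p}}\lesssim\|v\|_p,\qquad h^l\|F\|_{W^{2+l,p}}\lesssim(h+q^{-1/p})\|v\|_p\quad(1\le l\le2d).
$$
In particular, $[F]_p\lesssim\|v\|_p$. By (5) and Lemma 1(iii), on $\mathcal I$ we have
$$
\|\widehat LF-\mathcal LF\|_p\lesssim\varepsilon[F]_p+\sum_{l=1}^{d+1}h^l\|F\|_{W^{2+l,p}}\lesssim(\varepsilon+q^{-1/p})\|v\|_p .
$$
By (11), $(L+1)B=I+Z$, where
$$
Zv=(Le+G-v)+e+(\widehat LF-\mathcal LF).
$$
Thus $\|Z\|_{p\to p}\le C(q^{-1/p}+qh^2+\varepsilon)$, with $C$ independent of $q$.

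Fix $q$ so that $Cq^{-1/p}\le1/4$. For large $n$, we then have $\|Z\|_{p\to p}\le1/2$. Hence $u=Bv$ with $v=(I+Z)^{-1}(L+1)u$, and $\|v\|_p\le2\|(L+1)u\|_p$. ∎

The first consequence concerns the weight matrix, with or without a boundary.

**Theorem 1.** *Let $\Lambda>0$ not be an eigenvalue of $\mathcal L$. The eigenvalues of $L$ and of $\mathcal L$ in $\{\lambda\in\mathbb C:|\lambda|<\Lambda\}$, counted with algebraic multiplicity, can be matched one to one with error $O(\varepsilon)$. For each corresponding eigenvector $u$ of $L$ with $\|u\|_\infty=1$, there is an eigenfunction $f$ of $\mathcal L$ for the matched eigenvalue such that*
$$
\max_{i\in\mathcal I}|u_i-f(X_i)|=O(\varepsilon).
$$

*Proof.* We use sup norms over $\mathcal I$. Let $K=(\mathcal L+1)^{-1}$, which is compact on $C(\mathcal M)$.

*Consistency.* For smooth $\varphi$, (5) and (11) give $(L+1)EK\varphi=\varphi+O(\varepsilon)$. By (12),
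$$
\|K_n\varphi-K\varphi\|_\infty=O(\varepsilon).\tag{13}
$$
Since $\|K_n\|\le1$, it follows that $\|K_n\varphi-K\varphi\|_\infty\to0$ uniformly over compact subsets of $C(\mathcal M)$.

*Compactness.* Let $\|v\|_\infty\le1$ and $u=K_nv$. Apply Proposition 1 with $p=d+1$. Sobolev embedding gives $\|F\|_{C^1}\lesssim1$. By (3),
$$
\|Pe\|_\infty\lesssim(n/k)^{1/p}\|e\|_p\lesssim h^{2-d/p}\le h.
$$
By (12), $PEF=F+O(h)$. The identity $(1+h^2)u=Pu+h^2v$ now gives $\|u-F\|_\infty\lesssim h$. By the Arzelà–Ascoli theorem, whenever $(v_n)$ is bounded, a subsequence of $K_nv_n$ converges uniformly to a continuous function.

*No spurious eigenvalues.* Let $\Gamma\subset\mathbb C$ be compact and disjoint from $\{0\}\cup\operatorname{spec}K$. We claim that $(z-K_n)^{-1}$ exists and is uniformly bounded for $z\in\Gamma$ and large $n$.

Otherwise, along a subsequence, there are $z_n\to z\in\Gamma$ and unit vectors $u_n$ with $(z_n-K_n)u_n\to0$. By compactness, a further subsequence of $u_n$ converges to some $f\neq0$. The points $(X_i)_{i\in\mathcal I}$ become dense in $\mathcal M$, so consistency gives $Kf=zf$. This is a contradiction.

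*Multiplicities.* Let $z_0\ne0$ be an eigenvalue of $K$ with eigenspace $U$. Let $\Gamma$ be a small circle around $z_0$, and let $\Pi_n,\Pi$ be the associated Riesz projections of $K_n,K$. The $\Pi_n$ are uniformly bounded. On the samples,
$$
(z-K_n)^{-1}\varphi-(z-K)^{-1}\varphi=(z-K_n)^{-1}(K_n-K)(z-K)^{-1}\varphi .
$$
Hence $\Pi_n\varphi-\Pi\varphi\to0$ for continuous $\varphi$. By (13), $\Pi_nf-f=O(\varepsilon)\|f\|_\infty$ for $f\in U$. In particular, $\Pi_n$ is injective on $U$.

Suppose $\operatorname{Ran}\Pi_n\ne\Pi_nU$ infinitely often. Choose unit vectors $u_n\in\operatorname{Ran}\Pi_n$ at distance one from $\Pi_nU$. Then $u_n=K_nv_n$ for the bounded sequence
$$
v_n=\frac1{2\pi\mathrm i}\oint_\Gamma z^{-1}(z-K_n)^{-1}u_n\,dz .
$$
So $u_n\to f$ along a subsequence. Both $u_n=\Pi_nu_n$ and $\Pi_n\Pi f\in\Pi_nU$ then converge to $\Pi f$, which is a contradiction.

*Rates.* Every unit vector in $\operatorname{Ran}\Pi_n$ is therefore of the form $\Pi_nf=f+O(\varepsilon)$, with $f\in U$ bounded. It satisfies
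$$
(K_n-z_0)\Pi_nf=\Pi_n(K_n-K)f=O(\varepsilon).
$$
Thus the eigenvalues inside $\Gamma$ are $z_0+O(\varepsilon)$. Substituting $z=1/(1+\lambda)$ completes the proof. ∎

Since $L$ need not be normal, Theorem 1 does not determine the embedding. For that we must control $L^\top$, which we do in a weak form.

**Lemma 4.** *Let $\mathcal M$ be closed, and fix a smooth function $\varphi$. Let $u=F+e$ be as in Proposition 1 with $p=2$. Then*
$$
|\langle Lu,\varphi\rangle_n-\langle\mathcal LF,\varphi\rangle_\mu|\lesssim\varepsilon\|(L+1)u\|_2 .
$$

*Proof.* Normalize so that $\|(L+1)u\|_2=1$. By (9) and the smoothness of $\varphi$, we have $\|(I-W^\top)\varphi\|_\infty\lesssim\varepsilon$. Hence
$$
|\langle Le,\varphi\rangle_n|\lesssim\varepsilon h^{-2}\|e\|_2\lesssim\varepsilon .
$$

To treat $F$, we compare $W$ with an average over a ball in the tangent space, that is, with a convolution in the sense of Greene and Wu (1973). Let $\zeta$ be uniform in the unit ball of $T_x\mathcal M$, and define
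$$
H(x)=h^{-2}\big(F(x)-\mathbb E_\zeta F(\mathrm{Exp}_x(hs(x)\zeta))\big),\qquad\beta=(\nabla F)^*+\sum_{l=0}^dh^l(\nabla^{2+l}F)^* .
$$
Lemma 1(iii) gives $\|\beta\|_2+\|\beta\|_{L^2}\lesssim1$.

Fix $x=X_i$, and let $R(y)=F(\mathrm{Exp}_xy)-F(x)-\langle\nabla F(x),y\rangle$. For $0\le l\le d$, we have $h^l|\partial^lR|\lesssim h^2\beta(x)$ on the ball used in Lemma 1(ii). That lemma, (3) and the estimate on $r_i$ yield
$$
\sum_jw_{ij}R(y_j)=\mathbb E_\zeta R(hs(x)\zeta)+O(\varepsilon h^2\beta(x))=-h^2H(x)+O(\varepsilon h^2\beta(x)).
$$
Using (4) for the linear term, we obtain
$$
(LF)_i=H(X_i)-\langle b,\nabla F\rangle(X_i)+O(\varepsilon\beta(X_i)).\tag{14}
$$

By a fixed partition of unity, we may assume that $\varphi$ is supported in a chart with a smooth orthonormal frame. We identify $\zeta$ with a vector in $\mathbb R^d$ through this frame. Let $\Phi(x)=\mathrm{Exp}_x(\tau hs(x)\zeta)$, and let $Y(x)$ be the parallel transport of $\zeta$ from $x$ to $\Phi(x)$. Taylor's formula expresses $H$ as an average of Hessians:
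$$
H(x)=-s(x)^2\,\mathbb E_\zeta\int_0^1(1-\tau)\,\nabla^2F(\Phi(x))\big(Y(x),Y(x)\big)\,d\tau.\tag{15}
$$
The maps $\Phi$ and $Y$ have uniformly bounded derivatives. So $h^l|\nabla^lH|\lesssim\beta$ for $l\le d$. The same bound holds for $\langle b,\nabla F\rangle$. By (14) and the global form of Lemma 1(ii),
$$
\langle LF,\varphi\rangle_n=\big\langle H-\langle b,\nabla F\rangle,\varphi\big\rangle_\mu+O(\varepsilon).
$$

Finally, $\Phi$ is within $O(h)$ of the identity in $C^1$, and the coordinates of $Y(x)$ in the frame at $\Phi(x)$ are $\zeta+O(h)$. Insert (15) and change variables to $\Phi(x)$. Since $\mathbb E[\zeta\otimes\zeta]=I/(d+2)$, this gives
$$
\langle H,\varphi\rangle_\mu=\langle-a\Delta F,\varphi\rangle_\mu+O(h\|\nabla^2F\|_{L^1}).
$$
Adding the contributions of $e$ and $F$ proves the lemma. ∎

For closed $\mathcal M$, let $\mathcal L^*$ be the adjoint of $\mathcal L$ in $L^2(\mu)$. The operator $\mathcal L^*\mathcal L$ is self-adjoint and elliptic of order four. It has an orthonormal basis of smooth eigenfunctions, with eigenvalues $0=\nu_1<\nu_2\le\cdots$. This is the limit of the LLE matrix.

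**Theorem 2.** *Let $\mathcal M$ be closed. Let $\nu_{n,1}\le\nu_{n,2}\le\cdots$ be the eigenvalues of $h^{-4}(I-W)^\top(I-W)$, with eigenvectors $u_{n,j}$ orthonormal for $\langle\cdot,\cdot\rangle_n$. For each fixed $m$,*
$$
|\nu_{n,m}-\nu_m|=O(\varepsilon),\qquad\min_{f:\ \mathcal L^*\mathcal Lf=\nu_mf}\|u_{n,m}-f\|_2=O(\varepsilon).
$$

*Proof.* Write $\|u\|_L=\|(L+1)u\|_2$, and let $F_u$ be the function from Proposition 1 with $p=2$. That proposition and Lemma 1(iii) give $\|u\|_2+\|Lu\|_2\lesssim\|u\|_L$. Applying Lemma 1(ii) to products gives, for each fixed smooth $f$,
$$
\langle u,v\rangle_n=\langle F_u,F_v\rangle_\mu+O(\varepsilon)\|u\|_L\|v\|_L,\qquad\langle f,u\rangle_n=\langle f,F_u\rangle_\mu+O(\varepsilon)\|u\|_L.\tag{16}
$$

Suppose $\mathcal L^*\mathcal Lf=\nu f$. We apply (5), then Lemma 4 with $\varphi=\mathcal Lf$, and then (16). For all $u$, this gives
$$
\langle Lf,Lu\rangle_n=\langle\mathcal Lf,\mathcal LF_u\rangle_\mu+O(\varepsilon)\|u\|_L=\nu\langle f,u\rangle_n+O(\varepsilon)\|u\|_L.\tag{17}
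$$

*Convergence.* Use the first $m$ eigenfunctions of $\mathcal L^*\mathcal L$ as test vectors in the min–max principle. By (5) and Lemma 1(ii), $\nu_{n,m}\le\nu_m+O(\varepsilon)$. In particular, $\|u_{n,j}\|_L\lesssim1$ for $j\le m$.

By Rellich's theorem, every subsequence has a further subsequence along which $\nu_{n,j}\to\bar\nu_j$ and $F_{u_{n,j}}\to g_j$ in $L^2$, for all $j\le m$. The $g_j$ are orthonormal by (16). Taking $u=u_{n,j}$ in (17) gives
$$
(\bar\nu_j-\nu)\langle f,g_j\rangle_\mu=0
$$
for every eigenpair $(\nu,f)$. So $g_j$ is an eigenfunction with eigenvalue $\bar\nu_j\le\bar\nu_m$. It follows that $\bar\nu_m\ge\nu_m$. Hence $\nu_{n,m}\to\nu_m$ for every $m$.

*Rates.* Let $\nu=\nu_m$ and $\mathcal J=\{j:\nu_j=\nu\}$. Let $f$ be a unit eigenfunction for $\nu$, and put $f_j=\langle f,u_{n,j}\rangle_n$. In (17), take
$$
u=\sum_j\frac{(\nu_{n,j}-\nu)f_j}{1+\nu_{n,j}}\,u_{n,j}.
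$$
Since $\|u\|_L^2\le2\|Lu\|_2^2+2\|u\|_2^2$, we obtain
$$
\sum_j\frac{(\nu_{n,j}-\nu)^2}{1+\nu_{n,j}}\,f_j^2\lesssim\varepsilon^2 .
$$
By the convergence just proved, the coefficients with $j\notin\mathcal J$ are bounded away from zero. Hence $f$ is within $O(\varepsilon)$ of $\operatorname{span}\{u_{n,j}:j\in\mathcal J\}$.

This span has the same dimension as the eigenspace of $\nu$. Sampling preserves inner products on that eigenspace up to $O(\varepsilon)$. So, conversely, $u_{n,m}=f+O(\varepsilon)$ in $\ell^2$ for some eigenfunction $f$ of norm $1+O(\varepsilon)$. Using this $f$ and $u=u_{n,m}$ in (17) gives $|\nu_{n,m}-\nu|\lesssim\varepsilon$. ∎

### 3.1 Example: the $d$-sphere

Let $\mathcal M=\mathbb S^d$, and use the radius rule with $\theta=h=(\log n/n)^{1/(d+2)}$. Then $\varepsilon\asymp h$. By Theorem 1, the low eigenvalues of $h^{-2}(I-W)$ are
$$
\frac{l(l+d-1)}{2(d+2)}+O\Big(\Big(\frac{\log n}{n}\Big)^{1/(d+2)}\Big),\qquad l=0,1,2,\dots
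$$
The eigenvectors approach spherical harmonics entrywise, for every smooth positive density.

By Theorem 2, the limiting embedding coordinates instead solve
$$
\Delta(\rho\,\Delta f)=4(d+2)^2\nu\,\rho f .
$$
For constant $\rho$, this is the squared Laplacian predicted by Belkin and Niyogi (2003). In general, forming $(I-W)^\top(I-W)$ restores a dependence on the density that the weights had removed.

## 4 The Unclipped Case

One might expect Theorem 2 to hold on a manifold with boundary once suitable boundary conditions are imposed. For the regularization of Wu and Wu, no such theorem holds.

**Proposition 2.** *Suppose $\partial\mathcal M\ne\emptyset$, $d\ge2$ and $\theta\lesssim h$. For every fixed $m$, the $m$-th eigenvalue of $h^{-4}(I-W)^\top(I-W)$ is $O(\varepsilon^2+h)$. In particular, these eigenvalues cannot converge to those of an operator with compact resolvent.*

*Proof.* Consider a row $i\notin\mathcal I$. By Lemma 1(i), its neighbors lie within $Ch$ of $X_i$ and include all other samples within $ch$, for constants $c,C>0$.

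Since the boundary is smooth, $\mathcal M\cap B(X_i,ch)$ contains $d+1$ patches of radius $\asymp h$ whose tangential projections are uniformly in general position at scale $h$. Each patch holds $\asymp k$ samples. Therefore $S_{\parallel\parallel}\gtrsim h^2I$ and $\gamma\asymp\theta h^2$.

The derivation of (8) now applies, and gives $|\xi_\parallel|\lesssim1/h$ and $|\xi_\perp|\lesssim1/\theta$. By (6),
$$
\sum_j|w_{ij}|\lesssim1,\qquad\Big|\sum_jw_{ij}z_{j\parallel}\Big|\lesssim\theta h\lesssim h^2 .
$$
Thus $(\widehat Lf)_i=O(1)$ for every fixed smooth $f$. By Lemma 1(i), these rows make up a fraction $O(h)$ of all rows.

Here $\theta_\infty=0$, so $\mathcal L=-a\Delta$. If $f$ is harmonic, then (5) gives $(\widehat Lf)_i=O(\varepsilon)$ for $i\in\mathcal I$. Hence $\|\widehat Lf\|_2^2\lesssim\varepsilon^2+h$.

For $d\ge2$, the Dirichlet problem provides an $m$-dimensional space of harmonic functions that are smooth up to the boundary. On this space, the empirical norm converges to the $L^2(\mu)$ norm by the law of large numbers. The min–max principle completes the proof. ∎

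## 5 Existing Results and Scope

For $c_i=nh^{d+3}$, the pointwise bound of Wu and Wu (2018) has a sampling error of order $\eta/h$ after division by $h^2$. In Lemma 2 this becomes $\eta(1+\theta/h)\asymp\eta$. The gain comes from the exact identity $\sum_jw_{ij}z_j=\gamma\xi$: the weights cancel most of the empirical first moment, including its random part.

**Remark 1.** For the radius rule, the condition $k\gg\log n$ is optimal up to an arbitrarily slowly growing factor. When $k$ is a sufficiently small multiple of $\log n$, some neighborhoods are empty with high probability (Penrose, 2003), and (1) is undefined.

**Remark 2.** Our results have the following limits.

- For fixed $\theta>0$, Assumption (A1) requires $nh^{d+2}\gg\log n$. We do not claim that this is necessary.
- We do not treat $\theta\lesssim h^2$. There the pointwise limit already depends on the extrinsic curvature (Wu and Wu, 2018).
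- Our clipping removes a wider collar than the one proposed by Wu and Wu (2023), although both have width of order $h$.
- Proposition 2 does not identify the eigenvectors of unclipped LLE on a manifold with boundary.

## 6 Conclusion

We proved that the output of LLE converges on closed manifolds, identified the limit as the eigenfunctions of $\mathcal L^*\mathcal L$, and gave rates that hold down to the connectivity scale when $\theta\asymp h$. We also proved entrywise convergence for the eigenvectors of the weight matrix, including a Dirichlet limit under clipping. Both results follow from a discrete Hessian estimate that does not require reversibility.

## Appendix: Proof of Lemma 1

Intersections of a ball in $\mathbb R^D$ with at most $d$ half-spaces form a class of finite VC dimension. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-n^{-2}$, every set $U$ in this class satisfies
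$$
|\mu_n(U)-\mu(U)|\lesssim\sqrt{\mu(U)\frac{\log n}{n}}+\frac{\log n}{n} .
$$
By the Borel–Cantelli lemma, this holds almost surely for all large $n$. If the ball has radius $O(h)$, the right side is $O(\eta h^d)$. Since $\mu(B(x,r))\asymp r^d$ for small $r$, part (i) follows.

For (ii), we use the Koksma–Hlawka argument. Multiply $G$ by a cutoff that equals one on $B(x,r)$, is supported in $B(x,3r/2)$, and has $l$-th derivatives of order $h^{-l}$. Call the product $g$, and express it in the coordinates $y$ given by orthogonal projection onto $T_x\mathcal M$. Then
$$
g(y)=\int\mathbf 1\{y_1\ge t_1,\dots,y_d\ge t_d\}\,\partial_1\cdots\partial_dg(t)\,dt .
$$
Each coordinate is an affine function on $\mathbb R^D$. Integrating against $\mu_n-\mu$ over $B(x,r)$ therefore gives at most $C\eta h^d\|\partial_1\cdots\partial_dg\|_{L^1}$. The product rule gives the stated bound. The global form follows from a partition of unity at scale $h$ with bounded overlap.

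For (iii), the Sobolev embedding $W^{d,1}\subset L^\infty$, rescaled to patches of size $h$, gives
$$
T^*(x)^p\lesssim h^{-d}\int_{\mathcal M\cap B(x,Ch)}\Big(\sum_{l=0}^dh^l|\nabla^lT|\Big)^p .
$$
The constant is uniform up to the smooth boundary. Integrate this inequality in $x$ against $\mathrm{vol}$ and against $\mu_n$. By (i), both measures give mass $O(h^d)$ to every ball of radius $Ch$. This proves (iii). ∎
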